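\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Res}{Res}
\title{When can exposure data improve dose-response estimation?\\ A classification of analytic dose-exposure models with several random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized dose finding trials routinely measure drug exposure, and one would like to use it to estimate mean responses more precisely without trusting an exposure-response model. An existing method adjusts for a control variable, but pharmacokinetic models with several random effects generally have none. We determine when a gain remains possible. We assume a scalar exposure, no baseline covariates, and a known analytic dose-exposure function of two or more random effects that satisfies monotonicity and non-degeneracy conditions. The random effects have an unknown density on a bounded connected set, and the exposure-response relationship is unrestricted. Our main result is that exactly two types of model allow a gain on a set of designs of positive measure: those that become linear random coefficient models after a transformation of exposure, and a projective family with two random effects. For these types, every design with enough doses allows a gain, which an explicit estimator attains asymptotically. For every other model, for any number of doses and almost every choice of them, the group means are minimum variance unbiased and asymptotically efficient. For the steady state model with parallel linear and saturable elimination, this holds for all designs. For one-parameter families of foliations, the classification extends Bol's theorem on hexagonal webs from three-term relations to relations of any length.
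\end{abstract}

\section{Introduction}
Dose selection usually rests on a trial that randomizes a modest number of subjects to each of a few doses. The group means are unbiased but noisy. The same trial also records drug exposure, which often predicts response well, so it is natural to ask how much precision exposure data can add. \cite{hsu}, \cite{berges} and \cite{wangb} studied this question by combining a dose-exposure (DE) model with a parametric exposure-response (ER) model. Their answers depend on the ER model, which is hard to verify because exposure is not randomized.

\cite{wanga} removed the need for a correct ER model. Under a separable DE model, the exposure residual is a control variable (CV) whose distribution does not depend on dose. It can therefore be used like a baseline covariate in the robust adjustments of \cite{zhang}. They left open whether such a CV exists for more general DE models. With a single random effect entering monotonically, a CV is given by \cite{imbens}. With several random effects, a CV generally does not exist \citep{kasy}. The latter situation is common in pharmacokinetics (PK). For example, when elimination is saturable, subjects differ in both the capacity and the affinity of the pathway.

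We consider the broader question of whether \emph{any} estimator can gain from exposure data when there are several random effects and no ER model. As in nonparametric population PK \citep{mallet}, the structural DE function is known and the distribution of the random effects is not. We take the exposure to be scalar and the DE function to be analytic and non-degenerate, and we do not include covariates. The precise conditions are Assumptions 1 and 2 below.

We first show that a gain is possible exactly when non-trivial transforms of a subject's potential exposures at the trial doses sum to zero (Proposition 1). This step applies known principles: efficiency gains come from overidentifying restrictions \citep{chen}, and in random effect models these restrictions are functions that eliminate the random effect \citep{bonhomme}. Our main result, Proposition 2, finds all DE models that have such identities on a set of designs of positive measure. They fall into two explicit types. The types include the power model and the Michaelis--Menten model, so exposure can help when no CV exists. They exclude the model with parallel linear and Michaelis--Menten elimination, which is widely used for monoclonal antibodies.

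The identities in question are the abelian relations of web geometry. The closest earlier result is a theorem of Bol \citep{blaschke}, which corresponds to two random effects and three doses. To our knowledge, the classification for an arbitrary number of doses is new also as a statement about webs.

Section 2 sets out the models and the results we borrow. Section 3 gives the estimator, and Section 4 states the efficiency bound and the classification. Section 5 treats examples. Proofs of Propositions 1 and 2 are in the Appendix.

\section{Dose-exposure models with several random effects and related work}

\subsection{The triangular model}
Response $Y$, exposure $C$ and dose $D$ follow
\begin{equation}
Y=g(C,\epsilon),\qquad C=h(D,\eta),
\end{equation}
where $\eta\in\Omega\subset\R^r$ is a vector of random effects. A \emph{design} consists of $K\ge2$ distinct doses $d_1,\dots,d_K$ in an open interval $I$. A fixed number $n_k$ of subjects receive $d_k$, and $n=\sum_kn_k$. The targets are $\mu_k=E(Y\mid D=d_k)$, and $\bar y_k$ denotes the group mean. We write $h_d=h(d,\cdot)$ and $h_k=h_{d_k}$. Only one of the potential exposures $C_k=h_k(\eta)$ is observed for each subject.

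\medskip\noindent{\bf Assumption 1:} $r\ge2$ and $\Omega$ is open and convex. The function $h$ is known, real analytic on $I\times\Omega$ and strictly increasing in $d$. The level sets of each $h_d$ are connected. For $d\ne d'$, the gradients $\nabla h_d$ and $\nabla h_{d'}$ are linearly independent at every point of $\Omega$. At some point of $\Omega$, the gradients $\nabla h_d$, $d\in I$, span $\R^r$.

\medskip
Independence of the gradients means that exposure at one dose does not determine exposure at another, even locally. The spanning condition means that no random effect is redundant.

\medskip\noindent{\bf Assumption 2:} The pairs $(\epsilon,\eta)$ are independent and identically distributed over subjects and independent of dose, and $Y$ has finite variance in each group. The vector $\eta$ has a density that vanishes outside a connected open set $S$ with compact closure in $\Omega$, and is locally bounded away from zero on $S$.

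\medskip
The function $g$, the set $S$, the dimension of $\epsilon$ and the joint distribution of $(\epsilon,\eta)$ are otherwise arbitrary. In particular, confounding is unrestricted.

\subsection{Control variables and exposure relations}
A \emph{relation} for a design is a tuple of analytic functions $\phi_k$ on $h_k(\Omega)$ with
\begin{equation}
\phi_1(h_1(\eta))+\dots+\phi_K(h_K(\eta))=0\qquad\text{for all }\eta\in\Omega. \label{rel}
\end{equation}
It is \emph{trivial} if every $\phi_k$ is constant. The \emph{rank} of the design is the dimension of the space of relations modulo the trivial ones. Lemmas 1 and 2 in the Appendix show that square integrable solutions of \eqref{rel} are automatically analytic, and that the rank is at most $(K-1)(K-2)/2$.

A CV corresponds to relations with two terms. Indeed, suppose that $v(D,C)$ has the same distribution in groups 1 and 2 for every distribution of $\eta$. Then $f(v(d_1,C_1))=f(v(d_2,C_2))$ almost surely for every bounded $f$. Under Assumption 1, two doses have rank zero, so such a variable is constant. Longer relations may nevertheless exist.

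\subsection{Abelian relations of webs}
The level sets of $h_1,\dots,h_K$ form $K$ foliations of $\Omega$, called a web, and \eqref{rel} is called an abelian relation. See \cite{pereira} for an introduction. The bounds on the rank are due to Bol and to \cite{chern}. Much of the theory concerns webs of maximal rank. With enough foliations these are algebraic when $r\ge3$ \citep{trepreau}, but not always when $r=2$ \citep{marin}. Our question is different, since we ask for only one relation per design.

We use two classical theorems. Both concern $N$ pairwise transversal analytic foliations near a point of the plane.

\medskip\noindent{\bf Bol's theorem} \citep{blaschke,pereira}{\bf:} If $N\ge6$ and every three of the foliations have a non-trivial relation, then there are analytic local coordinates in which each foliation is part of a pencil of lines. Here a pencil is the family of lines through one point, possibly at infinity.

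\medskip\noindent{\bf Converse of Abel's theorem} \citep{griffiths,pereira}{\bf:} If $N\ge3$, all leaves are straight lines, and there is a relation with no constant component, then the leaves, regarded as points of the dual projective plane, lie on an algebraic curve of degree $N$.

\section{An adjustment for exposure without a control variable}
Suppose that the design has rank $\rho$. Choose a basis of relations modulo the trivial ones, and collect their $k$th components in a vector $\Phi_k(c)\in\R^\rho$. Then $\sum_kE\Phi_k(C_k)=0$ for every distribution of $\eta$. Let $\var_k$ and $\cov_k$ denote moments in group $k$, and put
\begin{equation}
\Sigma=\sum_kn_k^{-1}\var_k\{\Phi_k(C)\},\qquad \gamma_k=n_k^{-1}\cov_k\{\Phi_k(C),Y\}.
\end{equation}
The adjustment has three steps.
\begin{enumerate}
\item Average $\Phi_k(C)$ within group $k$, and add the $K$ averages to obtain $Z$.
\item Estimate $\Sigma$ and $\gamma_k$ by their sample versions $\hat\Sigma$ and $\hat\gamma_k$.
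\item Set $\hat\mu_k=\bar y_k-\hat\gamma_k^T\hat\Sigma^{-1}Z$.
\end{enumerate}
If $\rho=0$ or $\hat\Sigma$ is singular, set $\hat\mu_k=\bar y_k$. This is the usual optimal use of the moment condition $EZ=0$ \citep{hansen}. It needs neither smoothing nor an estimate of the distribution of $\eta$.

\section{Efficiency bound and classification of dose-exposure models}
For fixed weights $w_k$, let $\theta=\sum_kw_k\mu_k$. This covers single means and dose contrasts. Define
\begin{equation}
V=\min_{\phi}\sum_kn_k^{-1}\var_k\{w_kY-\phi_k(C)\}, \label{V}
\end{equation}
where the minimum is over all relations.

\medskip\noindent{\bf Proposition 1:} Under Assumptions 1 and 2, the following hold.
\begin{enumerate}
\item Every estimator that is unbiased for $\theta$ throughout the model has variance at least $V$. At each distribution, some such estimator has variance $V$.
\item If $n_k/n\to\pi_k>0$, then $v=\lim nV$ is the semiparametric efficiency bound for $\theta$, and $\sqrt n(\sum_kw_k\hat\mu_k-\theta)\to N(0,v)$ in distribution.
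\item If the rank is zero, $\sum_kw_k\bar y_k$ is uniformly minimum variance unbiased at every sample size, and is asymptotically efficient. If the rank is positive, $\hat\mu_k$ has strictly smaller asymptotic variance than $\bar y_k$ whenever $\gamma_k\ne0$. This occurs for some group and some distribution in the model.
\end{enumerate}

Exposure data can therefore help exactly when the rank is positive. The main result identifies the DE models for which this happens.

\medskip\noindent{\bf Proposition 2:} Under Assumption 1, the following hold.
\begin{enumerate}
\item For each $K$, either every design with $K$ doses has positive rank, or the designs of positive rank lie in a closed subset of $I^K$ of measure zero.
\item The first alternative holds for some $K$ if and only if $h$ is of at least one of the following types.

\emph{Type I (linear random coefficients).} There are finitely many analytic functions $\xi_1,\dots,\xi_J$ on $\Omega$ such that, for every $d\in I$,
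\begin{equation}
\psi_d(h(d,\eta))=\sum_{j=1}^Jb_j(d)\,\xi_j(\eta) \label{I}
\end{equation}
for some non-constant analytic function $\psi_d$ and some numbers $b_j(d)$.

\emph{Type II (projective).} $r=2$, and near a point of $\Omega$ there are analytic coordinates $(\xi_1,\xi_2)$ in which, for every $d\in I$, $h(d,\eta)$ is locally a function of a ratio
\begin{equation}
\frac{a_0(d)+a_1(d)\xi_1+a_2(d)\xi_2}{b_0(d)+b_1(d)\xi_1+b_2(d)\xi_2}. \label{II}
\end{equation}
\item The first alternative holds for all $K\ge J+1$ in Type I, and for all $K\ge3$ in Type II.
\end{enumerate}

Together, the propositions say that for a model of neither type, the group means are optimal for almost every design, however many doses it has.

The difficult part of Proposition 2 is the necessity of the two types. Let $\rho(N)$ be the smallest rank of a design with $N$ doses. The proof has four steps.
\begin{enumerate}
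\item If $\rho$ is not identically zero and $h$ is not of Type I, an exchange argument gives $\rho(N)\ge N^2/2-O(N)$. This contradicts Chern's bound when $r\ge3$.
\item When $r=2$, we let many doses merge into one. The limiting relations force $\partial_d^2h$ to be a polynomial of degree at most two in $\partial_dh$, for fixed $d$ and $h$.
\item We then let many doses merge into two. This forces $\partial_dh$ at one dose to satisfy a linear differential equation along the level curves of any other dose.
\item It follows that every three doses have a non-trivial relation, so Bol's theorem applies.
\end{enumerate}

\section{Examples}

\subsection{Power and Michaelis--Menten models}
The power model is $\log C=\eta_1+\eta_2\log d$, with $d>0$ and $\eta_2>0$. The steady state Michaelis--Menten model is $C=\eta_2d/(\eta_1-d)$, with $0<d<d_{\max}<\eta_1$ and $\eta_2>0$. In the latter, $1/C=(\eta_1/\eta_2)/d-1/\eta_2$. Both models satisfy Assumption 1 and have the form $\psi(C)=\xi_1+\xi_2b(d)$. Hence
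\begin{equation}
\sum_ka_k\psi(C_k)^j=0\quad\text{whenever}\quad\sum_ka_kb(d_k)^i=0\ \text{ for }0\le i\le j.
\end{equation}
These are the moment identities of random coefficient regression \citep{beran}. For $j=1,\dots,K-2$ they give $(K-1)(K-2)/2$ independent relations, and so they form a basis.

For instance, take three equal groups with $b(d_k)$ equally spaced. The relation is $\psi(C_1)-2\psi(C_2)+\psi(C_3)=0$. Let $\sigma_k^2=\var\psi(C_k)$, and let $R$ be the correlation between $Y$ and $\psi(C)$ in the middle group. The asymptotic variance ratio of $\hat\mu_2$ to $\bar y_2$ is
\[
1-\frac{4\sigma_2^2R^2}{\sigma_1^2+4\sigma_2^2+\sigma_3^2}.
\]
When the $\sigma_k$ are similar, this is about $1-2R^2/3$. Linear adjustment for a baseline covariate with correlation $R$ gives that same ratio.

\subsection{Parallel linear and saturable elimination}
If a linear pathway is added, the steady state exposure is the positive solution of
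\begin{equation}
d=\eta_1C+\frac{\eta_2C}{\kappa+C},\qquad d,\eta_1,\eta_2,\kappa>0. \label{par}
\end{equation}
For fixed $\kappa$, the level sets are line segments with normal vector $(\kappa+C,1)$. Since $C$ increases with $d$, Assumption 1 holds.

\medskip\noindent{\bf Proposition 3:} In model \eqref{par} with fixed $\kappa$, every design has rank zero. Hence, under Assumption 2, the group means are minimum variance unbiased and asymptotically efficient for every design.

\medskip
To prove this, suppose that there is a non-trivial relation, and keep the $N\ge3$ doses whose components are not constant. The level set $h_d=c$ lies on the line $u_1\eta_1+u_2\eta_2=1$, where $u_1=c/d$ and $u_2=c/\{d(\kappa+c)\}$. As $c$ varies, $(u_1,u_2)$ traces an arc of the irreducible conic $u_2(\kappa+d\,u_1)=u_1$. Different doses give different conics, so an algebraic curve containing all $N$ arcs has degree at least $2N$. This contradicts the converse of Abel's theorem.

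\subsection{A projective model that is not of Type I}
Let $h=(d^2+\eta_1)/(d+\eta_2)$, with $d>1$ and $\eta\in(0,1)^2$. This model satisfies Assumption 1 and is of Type II. We have
\[
d_k+d_l-C_k=\frac{d_kd_l+(d_k+d_l)\eta_2-\eta_1}{d_k+\eta_2}.
\]
Thus $\phi_k(c)=\sum_{l\ne k}a_{kl}\log(d_k+d_l-c)$ is a relation for every antisymmetric matrix $(a_{kl})$ with zero row sums. These relations attain the maximal rank, so up to constants there are no others.

Suppose that \eqref{I} held. Along an infinite sequence of distinct doses, the spans of the tails of the sequence $\psi_d(h_d)$ would stabilize. Some $\psi_d(h_d)$ would then lie in the span of the $\psi_s(h_s)$ over each of two disjoint finite sets of other doses $s$. Up to a constant, $\psi_d$ would be a combination of the functions $\log(d+s-c)$ over each of the two sets, and hence constant. So Type II cannot be omitted from Proposition 2.

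\section{Discussion}
Under Assumptions 1 and 2, robust use of exposure data requires a relation, and it does not require a CV. At least three doses are needed. Whether a gain exists depends on the structural PK model and on the design, so it can be checked before the trial.

The positive results do not use the absence of a direct effect of dose on response. The lower bounds remain valid if $h$ is only partly known, since this enlarges the model. For example, Proposition 3 rules out a gain also when $\kappa$ is unknown.

The bounds concern unbiased estimators at fixed sample sizes, and all estimators in the local asymptotic minimax sense. If a DE model is close to one of the two types, a slightly biased adjustment may still reduce mean squared error in a small trial. We have not studied this trade-off, or the small sample behavior of $\hat\mu_k$. A parametric distribution for $\eta$ or a model for the ER relationship can also add information. In model \eqref{par}, any first order gain obtained in that way rests on the added assumption.

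We have not described the exceptional designs allowed by part 1 of Proposition 2. The classification for vector exposures, and for DE functions that are smooth but not analytic, is also left open.

\section{Appendix}

\subsection{Regularity of relations and the generic rank}
The arguments in this subsection are standard in web geometry. We use the following fact about linear forms $\ell_1,\dots,\ell_N$. If they are pairwise independent, any $j+1$ of the powers $\ell_k^j$ are independent. If every three of them are independent, any $2j+1$ of the powers are independent. To see this, isolate one term of a linear dependence by $j$ directional derivatives, each of which kills one, respectively two, of the other forms but not the chosen form.

\medskip\noindent{\bf Lemma 1:} Take $N\ge2$ distinct doses. Suppose that $\sum_k\phi_k(h_k)=0$ holds either almost everywhere on a connected open set, with locally square integrable terms, or as a formal power series at a point. Then the terms agree, in the same sense, with those of a relation on $\Omega$.

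\medskip\noindent\emph{Proof.} Let $u$ be the vector with entries $u_{kj}=\phi_k^{(j)}(h_k)$, $0\le j\le N-2$. Derivatives are distributional or formal, and the chain rule applies because $\nabla h_k\ne0$.

Differentiating the identity $N-1$ times expresses $\sum_k\phi_k^{(N-1)}(h_k)(\nabla h_k)^{\otimes(N-1)}$ linearly in $u$. These $N$ tensors are independent at every point. Hence each $\phi_k^{(N-1)}(h_k)$ is a linear function of $u$ with coefficients analytic on $\Omega$. It follows that $\partial u/\partial\eta_i=B_iu$ for analytic matrices $B_i$ on $\Omega$.

A distributional solution of this system gains one Sobolev derivative each time the system is applied, so it is smooth. Fix a point $\eta_0$ of the open set, or take the base point in the formal case. Solving the system along segments from $\eta_0$ gives an analytic $\tilde u$ on $\Omega$ that agrees with $u$ near $\eta_0$, or formally. By analytic continuation, $\tilde u$ solves the system on $\Omega$, $\sum_k\tilde u_{k0}=0$, and $\nabla\tilde u_{k0}$ is parallel to $\nabla h_k$. Uniqueness along paths gives $\tilde u=u$ on the whole connected set. Since level sets are connected, $\tilde u_{k0}$ is an analytic function of $h_k$. \hfill$\square$

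\medskip\noindent{\bf Lemma 2:} The rank of $N$ distinct doses is at most $\binom{N-1}2$. It is at most $N^2/4$ if, at some point, every three of the gradients are independent. It equals its minimum $\rho(N)$ outside a closed null subset of $I^N$.

\medskip\noindent\emph{Proof.} Fix $\eta_0$, let $\ell_k$ be the differential of $h_k$ there, and normalize relations by $\phi_k(h_k(\eta_0))=0$. Let $T_J$ map the Taylor coefficients of the $\phi_k$ of orders $1,\dots,J$ to the Taylor polynomial of order $J$ of $\sum_k\phi_k(h_k)$ at $\eta_0$. This map is block triangular, and its $j$th diagonal block is $a\mapsto\sum_ka_k\ell_k^j$.

The blocks with $j\ge N-1$ are injective. So for $J\ge N$, truncation embeds $\ker T_{J+1}$ in $\ker T_J$. The dimensions decrease to that of the space of formal relations, which is the rank by Lemma 1. Adding the nullities of the blocks gives the bounds $\sum_{j\ge1}(N-j-1)_+=\binom{N-1}2$ and $\sum_{j\ge1}(N-2j-1)_+\le N^2/4$.

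Now take a design of minimal rank and $J\ge N$ with $\dim\ker T_J=\rho(N)$. A largest non-zero minor of $T_J$ at this design is an analytic function of the doses. It is non-zero outside a closed null set, and there the rank is at most $\rho(N)$. \hfill$\square$

\subsection{Proof of Proposition 1}
Let $P_k$ be the distribution of $(C,Y)$ in group $k$, with expectation $E_k$. Let $\mathcal T$ be the linear space of tuples
\[
u_k=E\{s(\eta)\mid C_k\}+a_k(C_k,Y),\qquad k=1,\dots,K,
\]
where $s$ and $a_k$ are bounded, $Es=0$ and $E_k(a_k\mid C)=0$.

For $u\in\mathcal T$ and small $\tau$, the distributions $(1+\tau u_k)P_k$ belong to the model. To see this, multiply the density of $\eta$ by $1+\tau s$. Given $\eta$, draw $Y_1,\dots,Y_K$ independently from
\[
\Big\{1+\frac{\tau a_k(C_k,y)}{1+\tau E(s\mid C_k)}\Big\}P_k(dy\mid C_k).
\]
Put $\epsilon=(\eta,Y_1,\dots,Y_K)$, and let $g(\cdot,\epsilon)$ interpolate the points $(C_k,Y_k)$. This is possible because the $C_k$ are distinct.

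Give tuples of centered square integrable functions the inner product $\sum_kE_k(f_ku_k)$. If $f\perp\mathcal T$, varying $a_k$ shows that $f_k$ depends only on $C$. Varying $s$ then gives $\sum_kf_k(C_k)=0$ almost surely. By Assumption 2 and Lemma 1, $f$ is a relation. Conversely, relations are bounded on $S$, and centering their components leaves them relations. Thus $\mathcal T^\perp$ is exactly the space of centered relations.

Let $\phi$ attain the minimum in \eqref{V}, and let $f_k$ be $w_kY-\phi_k(C)$ minus its mean. The normal equations say that $u^*=(f_k/n_k)_k$ is orthogonal to all centered relations. Hence $u^*$ is in the closure of $\mathcal T$. Along the path given by $u\in\mathcal T$, the derivative of $\theta$ is $\sum_kw_kE_k(Yu_k)=\sum_kE_k(f_ku_k)$.

Let $\hat\theta$ be unbiased with finite variance. Its mean along the path is a polynomial in $\tau$, whose derivative at zero is the covariance of $\hat\theta$ with the score. By the Cauchy--Schwarz inequality,
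\[
\Big\{\sum_kE_k(f_ku_k)\Big\}^2\le\var(\hat\theta)\sum_kn_kE_ku_k^2 .
\]
Letting $u\to u^*$ gives $V^2\le\var(\hat\theta)V$. The sum over $k$ of the group averages of $w_kY-\phi_k(C)$ is unbiased throughout the model and has variance $V$ at the given distribution. This proves part 1.

For part 2, define $f_k$ with $\pi_k$ in place of $n_k$. The paths with $\tau=n^{-1/2}$ are locally asymptotically normal with squared norm $\sum_k\pi_kE_ku_k^2$. In this norm the derivative of $\theta$ is represented by $(f_k/\pi_k)_k$, which is in the closure of $\mathcal T$ and has squared norm $v$. The convolution and local asymptotic minimax theorems \citep[Section 3.11]{vdv} show that $v$ is the bound.

A relation whose components are almost surely constant is trivial, by analyticity. So $n\Sigma$ has a positive definite limit. With $\gamma=\sum_kw_k\gamma_k$, the minimizer in \eqref{V} is $\phi_k=\gamma^T\Sigma^{-1}\Phi_k$, and
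\[
V=\sum_kw_k^2\var_k(Y)/n_k-\gamma^T\Sigma^{-1}\gamma .
\]
The central limit theorem and Slutsky's lemma now give the limit in part 2. Part 3 follows from this formula. For its last sentence, take a non-constant component $\phi_k$ of a relation and let $Y=\phi_k(C)$ in group $k$. \hfill$\square$

\subsection{Proof of Proposition 2: sufficiency and growth of the rank}
Part 1 follows from Lemma 2, and its first alternative is equivalent to $\rho(K)>0$.

In Type I, any $J+1$ of the non-constant functions $\psi_d(h_d)$ are linearly dependent, which gives a non-trivial relation.

In Type II, the level curves of three doses belong to pencils with distinct vertices. If the vertices are not collinear, let $L_{kl}=0$ be the line joining vertices $k$ and $l$. At a point off these lines,
\[
\log|L_{12}/L_{13}|+\log|L_{23}/L_{12}|+\log|L_{13}/L_{23}|=0
\]
is a local relation. If the vertices lie on a line $L=0$, let $L_k=0$ be another line through vertex $k$. Then $L_k/L$ is a non-constant function of $h_k$, and $1,L_1/L,L_2/L,L_3/L$ are linearly dependent. Lemma 1 extends these local relations to $\Omega$. This proves part 3 and the sufficiency in part 2.

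For the rest of the Appendix, suppose that $\rho$ is not identically zero and that $h$ is not of Type I. Let $K\ge3$ now be the smallest integer with $\rho(K)>0$. We must show that $h$ is of Type II.

\medskip\noindent{\bf Lemma 3:} We have $r=2$, and
\begin{equation}
\rho(N)\ge\binom{N-K+2}{2}\qquad\text{for all }N\ge K. \label{growth}
\end{equation}

\noindent\emph{Proof.} Choose a countable dense set $\mathcal D\subset I$ whose finite subsets all have minimal rank. By Lemma 2, an independent sample from a positive density has this property almost surely. Let $A_d$ be the space of analytic functions of $h_d$ that vanish at a fixed point $\eta_0$. For finite $U\subset\mathcal D$ and $d\in\mathcal D\setminus U$, put
\[
W(d,U)=A_d\cap\sum_{s\in U}A_s .
\]
This is the space of $d$-components of normalized relations on $U\cup\{d\}$. If $|U|=m$, its dimension is $e(m)=\rho(m+1)-\rho(m)$. The space grows with $U$, so $e$ is non-decreasing.

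Suppose that $e(m)=e(m+1)>0$ for some $m$. Then, for $|U|=m$, adding one dose to $U$ and removing another leaves $W(d,U)$ unchanged. So $W(d,U)=W(d)$ does not depend on $U$. Fix one such $U$. In a relation on $U\cup\{d\}$, the $s$-component lies in $W(s)$. Therefore
\[
0\ne W(d)\subset\Xi=\sum_{s\in U}W(s)\qquad\text{for all }d\in\mathcal D\setminus U,
\]
and $\Xi$ is finite dimensional. The set of $d$ with $A_d\cap\Xi\ne0$ is closed in $I$. This is because the unit sphere of $\Xi$ is compact, and $\xi\in A_d$ means that $\nabla\xi$ is parallel to $\nabla h_d$ everywhere. The set is therefore all of $I$, so $h$ is of Type I, a contradiction.

Thus $e$ is strictly increasing once it is positive. Since $e(K-1)\ge1$, summation gives \eqref{growth}.

If $r\ge3$, take a point where the gradients span $\R^r$. By analyticity, almost every triple of doses has independent gradients there. Lemma 2 gives $\rho(N)\le N^2/4$, which contradicts \eqref{growth} for large $N$. \hfill$\square$

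\subsection{Merging doses}
From now on we write $t$ for the dose. The direction of $\nabla h_t(\eta)$ is not constant in $t$, so $\nabla h$ and $\partial_t\nabla h$ are independent on some open box $I_0\times\Omega_0$. After shrinking the box, $t$, $c=h$ and $p=\partial_th$ are coordinates on it. Define $F$ by $\partial_t^2h=F(t,c,p)$. In these coordinates, differentiation in $t$ at fixed $\eta$ is
\[
\delta=\partial_t+p\,\partial_c+F\,\partial_p .
\]

Fix $\eta_0\in\Omega_0$, finitely many distinct $t_a\in I_0$, and integers $M_a\ge1$. A \emph{merged relation} of orders $M_a$ is a family of analytic germs $\phi_{aj}$ at $0$, with $\phi_{aj}(0)=0$, such that near $\eta_0$
\begin{equation}
\sum_a\sum_{j=0}^{M_a}\frac1{j!}\,\partial_t^j\,\phi_{aj}\{h(t,\eta)-h(t,\eta_0)\}\Big|_{t=t_a}=0. \label{merged}
\end{equation}

\noindent{\bf Lemma 4:} The space of merged relations has dimension at least $\rho(N)$, where $N=\sum_a(M_a+1)$.

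\medskip\noindent\emph{Proof.} We may assume $h(t,\eta_0)=0$. With $\phi_a(t,c)=\sum_j\phi_{aj}(c)(t-t_a)^{-j-1}$, equation \eqref{merged} reads $\sum_a\Res_{t_a}\phi_a(t,h)=0$.

Take coordinates $(x,y)$ centered at $\eta_0$ with $\partial_xh(t_a,\eta_0)\ne0$ for all $a$. For $t$ near the $t_a$, we can write $h(t,x,y)=h(t,\tilde h,0)$ with
\[
\tilde h=x+\omega(t,x)y+O(y^2).
\]
Replacing $\phi_a(t,c)$ by the polar part at $t_a$ of $\phi_a(t,h(t,c,0))$ is an invertible linear operation. So we may assume $h=\tilde h$.

The numbers $\omega(t_a,0)$ are distinct, and $\partial_t\omega(t_a,0)\ne0$. By Hermite interpolation, polynomials in $\omega(t,0)$ of degree less than $N$ have arbitrary Taylor expansions of order $M_a$ at the $t_a$. Hence, on tuples of polar parts $\chi_a(t)$ of orders at most $M_a+1$, the map
\begin{equation}
(\chi_a)_a\longmapsto\Big(\sum_a\Res_{t_a}\omega(t,0)^i\chi_a(t)\Big)_{0\le i<N} \label{herm}
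\end{equation}
is invertible.

Write $\sum_a\phi_a=\varphi(t,c)/q(t)$, where $q=\prod_a(t-t_a)^{M_a+1}$ and $\varphi$ is a polynomial in $t$ of degree less than $N$. Then \eqref{merged} says that the divided difference of $t\mapsto\varphi(t,h(t,\eta))$ at the $N$ zeros of $q$ vanishes. If these zeros are moved to distinct nearby doses $d_k$, the same equation describes ordinary relations, with components $\varphi(d_k,\cdot)/q'(d_k)$.

Truncate this equation at order $J\ge N$ in $c$ and $\eta$. The resulting matrix is continuous in the zeros of $q$. Its nullity is at least $\rho(N)$ when they are distinct, by the proof of Lemma 2, and hence also in the limit. In the limit its $j$th diagonal block is $(\chi_a)\mapsto\sum_a\Res_{t_a}\chi_a(t)\{x+\omega(t,0)y\}^j$. By \eqref{herm} this is injective for $j\ge N-1$. As in Lemma 2, the formal solutions of \eqref{merged} therefore form a space of dimension at least $\rho(N)$.

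Finally, apply $\partial_x^{N-1-i}\partial_y^i$ to \eqref{merged} and set $y=0$, for $0\le i<N$. This expresses $\sum_a\Res_{t_a}\omega(t,x)^i\partial_c^{N-1}\phi_a(t,x)$ linearly in the lower derivatives of the $\phi_{aj}(x)$, with analytic coefficients. By \eqref{herm} this is a non-singular linear system of ordinary differential equations near $x=0$. Every formal solution therefore converges. \hfill$\square$

\subsection{Doses merging at one point}
\noindent{\bf Lemma 5:} The merged relations of order $M$ at a single dose form a space of dimension at most $\binom M2$. After shrinking $I_0\times\Omega_0$, $F$ is a polynomial in $p$ of degree at most two.

\medskip\noindent\emph{Proof.} \emph{(a) An expansion.} Fix any point of the box, with coordinates $(t_0,c_0,p_0)$, and let $\eta_0$ be its random effect. At dose $t_0$, use $z=c-c_0$ and $w=p-p_0$ as coordinates for $\eta$. Then
\[
H=h(t_0+t,\eta)-h(t_0+t,\eta_0)=z+wt+t^2G(t,z,w).
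\]
Put $\Gamma(w)=G(0,0,w)=\{F(t_0,c_0,p_0+w)-F(t_0,c_0,p_0)\}/2$.

Let $[t^j]$ denote the coefficient of $t^j$. With $\phi_j(c)=\sum_{m\ge1}\alpha_{jm}c^m$, a merged relation is $\sum_{j,m}\alpha_{jm}[t^j]H^m=0$. For each integer $l<M$, define the polynomial
\[
a_l(w)=\sum_{m=\max(1,-l)}^{M-l}\alpha_{m+l,m}\,w^m .
\]
Since $[t^{m+l}]H^m=[t^l](H/t)^m$, the relation becomes
\[
0=\sum_l[t^l]\,a_l(w+z/t+tG)=\sum_l\sum_{i,j\ge0}\frac{a_l^{(i+j)}(w)}{i!\,j!}\,z^i\,[t^{l+i-j}]G^j .
\]
Only terms with $i\le k$ and $j\le l+i$ contribute to the coefficient of $z^k$. So for each $k\ge0$,
\begin{equation}
\sum_{l\ge-k}\Big\{\frac{\Gamma^{k+l}}{k!\,(k+l)!}\,a_l^{(2k+l)}+\text{lower derivatives of }a_l\Big\}=0. \label{Ek}
\end{equation}
The coefficients are analytic in $w$ and do not depend on $M$.

The term $l=-k$ is exactly $a_{-k}^{(k)}/k!$, and $w^k$ divides $a_{-k}$. Thus \eqref{Ek} determines $a_{-k}$ from the $a_l$ with $l>-k$. A merged relation is therefore determined by $a_1,\dots,a_{M-1}$, which have $\binom M2$ coefficients in all. This proves the first claim.

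\emph{(b) $\Gamma$ is rational.} Let $L=K-2$. Requiring $a_l=0$ for $l>L$ imposes $\binom{M-L}2$ conditions. By Lemma 4 and \eqref{growth}, the remaining merged relations form a space of dimension at least
\[
\binom{M-L+1}2-\binom{M-L}2=M-L .
\]
Since $M$ is arbitrary, the system \eqref{Ek} in unknown polynomials $(a_l)_{l\le L}$ has solutions whose parts $(a_1,\dots,a_L)$ span an infinite dimensional space.

We claim that for every $i\ge1$ there is a non-zero vector $(v_l)_{-i\le l\le L}$ over the field $\R(w)$ of rational functions with
\begin{equation}
\sum_{l=-k}^Lv_l\,\frac{\Gamma^{k+l}}{(k+l)!}=0,\qquad0\le k\le i. \label{sym}
\end{equation}
Differentiate equation $k$ of \eqref{Ek} $2(i-k)$ times, so that its leading derivatives are $a_l^{(2i+l)}$. Expand all coefficients of these $i+1$ equations in a basis of their span over $\R(w)$. The $a_l$ are polynomials, so each component equation holds separately. If \eqref{sym} had no non-zero solution, the matrix of leading coefficients of the component equations would have a left inverse over $\R(w)$. Each $a_l^{(2i+l)}$ would then be a fixed rational combination of the $a_{l'}^{(j)}$ with $j<2i+l'$. Such a system has a finite dimensional solution space. This contradiction proves the claim.

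Equation $k$ of \eqref{sym} determines $v_{-k}$ from the $v_l$ with $l>-k$. So the solution spaces for $i=1,2,\dots$ form a decreasing sequence of non-zero subspaces of $\R(w)^L$, and they have a common non-zero element. We obtain a non-zero series $v(\tau)=\sum_{l\le L}v_l\tau^{L-l}$ over $\R(w)$ such that $v(\tau)e^{\Gamma\tau}$ has no terms of degree $L$ or more.

Hence $v=Q(\tau)e^{-\Gamma\tau}$, where $Q$ is a polynomial of some degree $m$ over the field of meromorphic germs in $w$. Over that field, the unique monic linear dependence of least order among $v,\partial_\tau v,\partial_\tau^2v,\dots$ is $(\partial_\tau+\Gamma)^{m+1}v=0$. Its coefficients are the unique solution of a linear system over $\R(w)$, so they lie in $\R(w)$. One of them is $(m+1)\Gamma$.

\emph{(c) The degree of $F$.} By (b), on a box in $(t,c,p)$ the function $F(t,c,\cdot)$ is rational for every $(t,c)$. For each $m$, the set of $(t,c)$ at which the functions $p^i$ and $p^iF$, $0\le i\le m$, are linearly dependent is closed. By Baire's theorem, one of these sets contains an open set. On a smaller open set the rank of the family is constant, and Cramer's rule gives a dependence with analytic coefficients. So $F$ is a ratio of polynomials in $p$ with coefficients analytic in $(t,c)$. Shrinking again, its complex poles are analytic in $(t,c)$ and have constant orders, and its degree at infinity is constant.

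By Lemma 4 there is a non-zero merged relation at a point $(t_0,\eta_0)$ of this set. It reads $\sum_{j\le M}\delta^jf_j=0$ at $t=t_0$, where $f_j=\phi_j\{c-h(t,\eta_0)\}/j!$. Lowering $M$ if necessary, $\partial_cf_M\not\equiv0$. Since $\delta f_1=\partial_tf_1+p\,\partial_cf_1$, we must have $M\ge2$. The identity is rational in $p$, so it holds for complex $p$.

Suppose that $F$ has a finite pole of order $\nu\ge1$ with leading coefficient $\alpha$. For a function $f(t,c)$, $\delta^2f$ equals $F\partial_cf$ plus a polynomial of degree at most two in $p$. The operator $F\partial_p$ raises a positive pole order by exactly $\nu+1$, while $\partial_t+p\,\partial_c$ raises it by at most one. So for $j\ge2$, $\delta^jf$ has pole order at most $\nu+(j-2)(\nu+1)$, and the coefficient of that order is a non-zero multiple of $\alpha^{j-1}\partial_cf$. The term $j=M$ cannot cancel, which is a contradiction.

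Thus $F$ is a polynomial in $p$. If its degree were $\nu\ge3$, then $F\partial_p$ would raise a positive degree by exactly $\nu-1\ge2$, and $\partial_t+p\,\partial_c$ by at most one. The same argument at $p=\infty$ gives a contradiction. \hfill$\square$

\medskip
It follows that, on the smaller box, $\delta^jf$ is a polynomial in $p$ of degree at most $j$ for every analytic $f(t,c)$.

\subsection{Doses merging at two points}
Fix distinct $s,t\in I_0$ and $\eta_0\in\Omega_0$. Use the values $(c,p)$ at dose $t$ as coordinates near $\eta_0$, and write $(c',p')$ for the values at dose $s$. By transversality, the level curves of $h_s$ are the integral curves of a vector field $\Theta=\partial_c+\vartheta(c,p)\partial_p$.

\medskip\noindent{\bf Lemma 6:} $\vartheta$ is a polynomial in $p$ of degree at most one.

\medskip\noindent\emph{Proof.} Put $M=2K$. Let $\mathcal R_m$ be the space of complex analytic germs at $\eta_0$ that are polynomials of degree at most $M$ in $p'$ for fixed $c'$, and also of degree at most $m$ in $p$ for fixed $c$.

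Consider merged relations of order $M$ at $s$ and order $m$ at $t$. The part of \eqref{merged} at $s$ equals minus the part at $t$, so it lies in $\mathcal R_m$. It vanishes only if both parts are merged relations at a single dose. Lemmas 4 and 5 and \eqref{growth} give, as $m\to\infty$,
\begin{equation}
\dim\mathcal R_m\ge\binom{M+m+4-K}2-\binom M2-\binom m2=(K+4)m-O(1). \label{dim}
\end{equation}
In particular, $\mathcal R=\bigcup_m\mathcal R_m$ is infinite dimensional. Since $\partial_{p'}$ is a non-vanishing multiple of $\Theta$, every $f\in\mathcal R$ satisfies
\begin{equation}
\mathcal Lf=\Theta^{M+1}f+\sum_{i\le M}\beta_i\Theta^if=0 \label{ode}
\end{equation}
for fixed analytic germs $\beta_i$.

\emph{(a) $\vartheta$ is rational in $p$.} Let $\F$ be the field of rational functions of $p$ whose coefficients are meromorphic germs in $c$. Then $\mathcal R\subset\F$. Write $\mathcal L=\sum_be_b\mathcal L_b$, where the germs $e_b$ are independent over $\F$, and the $\mathcal L_b$ are operators in $\partial_c,\partial_p$ of order at most $M+1$ with coefficients in $\F$. Each $\mathcal L_b$ annihilates $\mathcal R$. Their symbols $\sigma_b$ of order $M+1$ satisfy
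\[
\sum_be_b\,\sigma_b(\zeta_1,\zeta_2)=(\zeta_1+\vartheta\zeta_2)^{M+1}.
\]

Suppose that the binary forms $\sigma_b$ had no common factor over $\F$. They would then generate every monomial of some degree $j$. All derivatives of order $j$ of $f\in\mathcal R$ would be fixed $\F$-linear combinations of lower derivatives. At a point where these coefficients are regular, $f$ would be determined by its derivatives of order less than $j$. So $\mathcal R$ would be finite dimensional, which it is not.

Hence there is a common factor over $\F$. It is proportional to a positive power of $\zeta_1+\vartheta\zeta_2$, and the ratio of its first two coefficients shows that $\vartheta\in\F$.

Now $\Theta^if\in\F$ for $f\in\mathcal R$. Applying an $\F$-linear projection onto $\F$ to \eqref{ode}, we may assume $\beta_i\in\F$. For any finite subset of $\mathcal R$, equation \eqref{ode} then holds on $\Delta\times\mathbb C$ for some small complex disc $\Delta$ of values of $c$. We call the union of the poles of $\vartheta$ and of the $\beta_i$ the singular set.

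\emph{(b) A dimension bound.} Let $\Lambda\subset\Delta\times\mathbb C$ be a connected smooth piece of a complex integral curve of $\Theta$, not contained in the singular set. Suppose that it meets the line $c=\text{const}$ in at least $q$ points, for all constants in some open set. We claim that any subspace of $\mathcal R_m$ defined over $\Delta$ has dimension at most $(M+1)(m/q+1)$.

Near a non-singular point, let $x$ be a defining function of $\Lambda$ with $\Theta x=0$. If $f=x^i\tilde f$ solves \eqref{ode}, so does $\tilde f$. The restriction of $\tilde f$ to $\Lambda$ then solves an ordinary differential equation of order $M+1$. So vanishing to order $\nu$ along $\Lambda$ imposes at most $(M+1)\nu$ linear conditions. If $\nu>m/q$, it gives $f(c,\cdot)$ more than $m$ zeros, counted with multiplicity, and so forces $f=0$. This proves the claim. With $q=1$, it shows that each $\mathcal R_m$ is finite dimensional, and hence defined over a single disc.

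\emph{(c) $\vartheta$ is a polynomial in $p$.} If not, then over every small disc $\vartheta$ has a curve of poles that is locally a graph over $c$. Choose a general point of this curve. There $1/\vartheta$ is holomorphic and vanishes, but it does not vanish identically on the line $c=\text{const}$.

The integral curve of $\vartheta^{-1}\partial_c+\partial_p$ through this point is a graph $c=\chi(p)$, where $\chi$ is non-constant and $\chi'=0$ at the point. It crosses the curve of poles transversally, so it is not contained in the singular set. It meets nearby lines $c=\text{const}$ at least twice. Part (b) gives $\dim\mathcal R_m\le(2K+1)(m/2+1)$, which contradicts \eqref{dim} for large $m$.

\emph{(d) The degree is at most one.} Suppose that $\vartheta$ has degree $\nu\ge2$, and put $w=1/p$. Then
\[
w^{\nu-2}\Theta=w^{\nu-2}\partial_c-w^\nu\vartheta\,\partial_w
\]
is holomorphic and transversal to $w=0$ at a general point of that line. Since $\mathcal R$ is infinite dimensional and each $\mathcal R_m$ is not, $\mathcal R$ contains $M+2$ elements of distinct degrees in $p$. On the integral curve through a general point of $w=0$, they have poles of distinct orders. They are therefore $M+2$ independent solutions of an ordinary differential equation of order $M+1$, which is impossible. \hfill$\square$

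\subsection{Completion of the proof of Proposition 2}
Take distinct doses $s,t,u\in I_0$. Near a point of $\Omega_0$, use the coordinates $x=h_s$ and $y=h_t$. Write $p_s$ and $p_t$ for the dose derivative of $h$ at $s$ and at $t$.

By Lemma 6, $\partial_yp_t=a(y)p_t+b(y)$. Solving this linear equation gives $p_t=A(y)\tilde x(x)+B(y)$, with $A\ne0$. We have $\tilde x'\ne0$ because $(y,p_t)$ are coordinates. In the same way, $p_s=\tilde A(x)\tilde y(y)+\tilde B(x)$, with $\tilde A\ne0$ and $\tilde y'\ne0$.

Let $\lambda(\tilde x,\tilde y)=d\tilde y/d\tilde x$ be the slope of the level curves of $h_u$. It is finite and non-zero. Lemma 6 for the pair $u,s$ shows that $\lambda$ is affine in $\tilde y$. For the pair $u,t$, it shows that $1/\lambda$ is affine in $\tilde x$.

Let $\lambda_1,\lambda_2,\lambda_0$ be $\lambda(\tilde x,\cdot)$ at two values of $\tilde x$ and at their midpoint. Then $2/\lambda_0=1/\lambda_1+1/\lambda_2$, that is,
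\[
2\lambda_1\lambda_2=\lambda_0(\lambda_1+\lambda_2).
\]
Regard the factors as linear forms in $(1,\tilde y)$. By unique factorization, $\lambda_1+\lambda_2$ is proportional to $\lambda_1$ or to $\lambda_2$. So $\lambda_1$ and $\lambda_2$ are proportional, and $\lambda=f_1(\tilde x)f_2(\tilde y)$. It follows that
\[
\int\frac{d\tilde y}{f_2(\tilde y)}-\int f_1(\tilde x)\,d\tilde x
\]
is a function of $h_u$. By Lemma 1, the doses $s,t,u$ have a non-trivial relation. Such triples have positive measure, so by Lemma 2 every three distinct doses in $I$ have a non-trivial relation.

Fix six doses and a point of $\Omega$. Bol's theorem gives coordinates $\xi$ in which their level curves belong to pencils of lines. For any seventh dose $d$, it gives coordinates $\xi'$ with this property for all seven doses.

In the coordinates $\xi$, the curves that are straight in $\xi'$ satisfy an equation in which $d^2\xi_2/d\xi_1^2$ is a polynomial of degree at most three in $d\xi_2/d\xi_1$. At each point this polynomial vanishes at the slopes of the six pencils, so it vanishes identically. The change from $\xi$ to $\xi'$ thus maps lines to lines, and is projective. If Bol's theorem is read over $\mathbb C$, the same argument applied to the conjugate of $\xi$ shows that $\xi$ is real once it sends four real points in general position to real points.

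Hence the level curves of every $h_d$ belong to a pencil of lines in the fixed coordinates $\xi$. This is \eqref{II}, so $h$ is of Type II. \hfill$\square$

\end{document}
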